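# The Deterministic Oracle Complexity of Riemannian Nonconvex-Linear Minimax Problems with Symmetric Dual Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle calls needed to find an $\varepsilon$-stationary point of a smooth nonconvex-linear minimax problem on a Riemannian manifold. One call returns values, a gradient, and Jacobian-vector products. All norms are Euclidean, and the bounds may not depend on the dimensions. We show that the rate $\varepsilon^{-5/2}$, which is optimal for general nonconvex-concave problems, can be improved by using the shape of the dual domain. We define an explicit index $\kappa$ of this domain and give a descent ascent algorithm that uses $\mathcal O(\kappa\varepsilon^{-2})$ calls for every closed convex dual term with compact domain. We prove a matching lower bound for deterministic algorithms on every bounded, permutation-invariant convex family of dual domains. The hard instances are posed in high-dimensional Euclidean space and have linear coupling. In particular, the deterministic complexity is $\Theta(\varepsilon^{-16/7})$ for the simplex and $\Theta(\varepsilon^{-2-2q/(q+6)})$ for the $\ell_q$-ball with $1\le q\le2$. Only oracle calls are counted; the algorithm also solves convex subproblems built from stored data.

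## 1. Introduction

This paper concerns the Riemannian nonconvex-linear (NC-L) minimax problem

$$
\min_{x\in\mathcal M}\ \max_{y\in\mathbb R^m}\ \{F(x,y):=f(x)+\langle\mathcal A(x),y\rangle-h(y)\}. \tag{1}
$$

Here, $\mathcal M$ is an embedded submanifold of a Euclidean space, $f$ and $\mathcal A$ are continuously differentiable, and $h$ is proper, closed, and convex with compact domain $\mathcal Y$.

Xu, Jiang, Liu, and So [1] introduced the Riemannian alternating descent ascent (RADA) framework for (1). It finds an $\varepsilon$-Riemannian-game-stationary ($\varepsilon$-RGS) point and an $\varepsilon$-Riemannian-optimization-stationary ($\varepsilon$-ROS) point in $\mathcal O(\varepsilon^{-3})$ iterations. Their analysis sees $\mathcal Y$ only through its radius. In applications, however, $\mathcal Y$ is a known set with much more structure. We ask for the best possible complexity *for a given shape of $\mathcal Y$*.

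### 1.1. Motivating Applications

1. **Worst-group objectives.** When $h$ is the indicator function of the simplex, problem (1) minimizes $f+\max_i\mathcal A_i$. Fair principal component analysis (FPCA) [1, 2] is an example on the Stiefel manifold. The number $m$ of groups can equal the number of samples.

2. **Averages of the largest losses.** Adding the constraints $y_i\le1/k$ to the simplex gives the mean of the $k$ largest components of $\mathcal A(x)$, an empirical conditional value-at-risk.

3. **Fitting in the $\ell_p$-norm.** The term $\|\mathcal A(x)\|_p$ with $p\ge2$ corresponds to the $\ell_q$-ball with $1/p+1/q=1$.

### 1.2. Related Works

For smooth Euclidean nonconvex-concave problems, accelerated methods reach game stationarity in $\mathcal O(\varepsilon^{-5/2})$ calls up to logarithmic factors [3, 4, 5]. Pan, Zheng, and Li [6] and Zhang, Xu, and So [7] recently proved lower bounds of this order. These results are worst-case statements over dual sets of a given diameter, so they leave the complexity for a prescribed dual set open.

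For the simplex, Zhang et al. [8] obtained $\mathcal O(\varepsilon^{-2})$ under strict complementarity, with instance-dependent constants. Prox-linear methods [9, 10] need $\mathcal O(\varepsilon^{-2})$ full Jacobians, which amounts to $\mathcal O(m\varepsilon^{-2})$ Jacobian-vector products.

The work closest in technique concerns bilinear games. Karmarkar, O'Carroll, and Sidford [11, 12] showed that games over the simplex can be solved with $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir [13]. We borrow their idea of placing a learned model of the matrix inside the mirror-prox method [14]. Their setting is convex-concave with a fixed matrix. In (1), the Jacobian changes, and the dual iterate may keep moving to new coordinates along a long descent path. We therefore need a different way of paying for the model.

**Table 1.** Oracle complexity for problem (1). The lower bounds are for deterministic algorithms in unrestricted dimension.

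| Method | Primal domain | Dual domain | Complexity |
|---|---|---|---|
| RADA [1] | manifold | general | $\mathcal O(\varepsilon^{-3})$ |
| Accelerated methods [3, 4, 5] | Euclidean | general | $\widetilde{\mathcal O}(\varepsilon^{-5/2})$ |
| Prox-linear [9, 10] | Euclidean or Stiefel | general | $\mathcal O(m\varepsilon^{-2})$ |
| This paper | manifold | simplex | $\Theta(\varepsilon^{-16/7})$ |
| This paper | manifold | $\ell_q$-ball, $1\le q\le2$ | $\Theta(\varepsilon^{-2-2q/(q+6)})$ |

### 1.3. Our Contributions

For a set $\mathcal Y$ of vectors that is bounded in the Euclidean norm, and for $\theta,\tau>0$, define

$$
\mathcal N_{\mathcal Y}(\theta):=\sup_{y\in\mathcal Y}\sum_i\min\Big\{\frac{|y_i|}{\theta},\frac{y_i^2}{\theta^2}\Big\},\qquad
\kappa_{\mathcal Y}(\tau):=\min\big\{\kappa\in\{1,2,\dots\}\ \big|\ \mathcal N_{\mathcal Y}(\tau\sqrt\kappa)\le\kappa^3\big\}. \tag{2}
$$

Let $L$, $R$, and $\Delta$ be the smoothness constant, dual radius, and initial gap of Assumption 2.1. Suppose that $\varepsilon\le LR$ and that $\Delta$ exceeds an absolute multiple of $\varepsilon R$.

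- We give an algorithm that finds an $\varepsilon$-RGS and $\varepsilon$-ROS point in $\mathcal O(\kappa_{\mathcal Y}(\varepsilon/L)\,L\Delta\varepsilon^{-2})$ calls (Theorem 3.1). It needs no symmetry, constraint qualification, or strict complementarity. When a dual coordinate becomes large, the algorithm stores its Jacobian row and *doubles its regularization*. The doubling lowers the value function by enough to pay for the row.

- We prove a lower bound of the same order, with no logarithmic gap, for every bounded, permutation-invariant convex family of dual domains (Theorem 4.1). It applies to all deterministic algorithms and already holds when $\mathcal M$ is a Euclidean space of large dimension and $\mathcal A$ is linear.

- We evaluate $\kappa$ for the three applications above (Corollary 5.1). Among all such families other than $\{0\}$, the simplex has the smallest exponent, $16/7$, and the Euclidean ball has the largest, $5/2$.

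### 1.4. Organization

Section 2 fixes the setting. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 treats specific domains and related algorithms. Section 6 concludes.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathrm T_x\mathcal M$ for the tangent space, and $\mathrm R_x$ for a retraction defined on all of $\mathrm T_x\mathcal M$. The Riemannian gradient $\operatorname{grad}$ is the projection of the Euclidean gradient onto the tangent space. The vector $y_I$ agrees with $y$ on the index set $I$ and vanishes elsewhere. For a differentiable convex function $\omega$, let $D_\omega(y,y'):=\omega(y)-\omega(y')-\langle\nabla\omega(y'),y-y'\rangle$. Finally, let $\Phi(x):=\max_yF(x,y)$.

**Assumption 2.1.** The initial point satisfies $\Phi(x_1)-\inf_{\mathcal M}\Phi\le\Delta$. For all $x\in\mathcal M$, $v\in\mathrm T_x\mathcal M$, and $y\in\mathcal Y$,

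$$
\|y\|\le R,\qquad \|\nabla\mathcal A(x)\|\le L,\qquad \|\nabla\mathcal A(\mathrm R_x(v))-\nabla\mathcal A(x)\|\le\tfrac LR\|v\|, \tag{3}
$$

$$
F(\mathrm R_x(v),y)\le F(x,y)+\langle\operatorname{grad}_xF(x,y),v\rangle+\tfrac L2\|v\|^2. \tag{4}
$$

Such an $L$ exists if $\mathcal M$ is compact and $\nabla f$ and $\nabla\mathcal A$ are Lipschitz on its convex hull [15, Appendix B]. When $\mathcal M=\mathbb R^d$, we take $\mathrm R_x(v)=x+v$.

An **oracle call** at $x\in\mathcal M$, $y\in\mathbb R^m$, and $v\in\mathrm T_x\mathcal M$ returns

$$
f(x),\quad\nabla f(x),\quad\mathcal A(x),\quad\nabla\mathcal A(x)^\top y,\quad\nabla\mathcal A(x)v .
$$

In particular, one row of $\nabla\mathcal A(x)$ costs one call. The algorithm knows $\mathcal M$, $h$, and the constants. Computation between calls is not counted.

**Definition 2.1.** A pair $(x,y)\in\mathcal M\times\mathcal Y$ is *$\varepsilon$-stationary* if

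$$
\|\operatorname{grad}_xF(x,y)\|\le\varepsilon\quad\text{and}\quad\operatorname{dist}(\mathcal A(x),\partial h(y))\le\varepsilon .
$$

This covers both notions of [1]. Since $p\in\partial h(y)$ if and only if $y\in\partial h^*(p)$, a point $x$ is $\varepsilon$-ROS exactly when some pair $(x,y)$ is $\varepsilon$-stationary.

The $\varepsilon$-RGS condition replaces the second inequality by $\|y-y^+\|\le\gamma\varepsilon$, where $y^+=\operatorname{prox}_{\gamma h}(y+\gamma\mathcal A(x))$. By nonexpansiveness, an $\varepsilon$-stationary pair satisfies it for every $\gamma>0$. Conversely, if $(x,y)$ is $\varepsilon$-RGS with $\gamma\le1/L$, then $(x,y^+)$ is $2\varepsilon$-stationary by (3). Our lower bound thus applies to $\varepsilon$-RGS points with $\gamma\le1/L$. Some restriction on $\gamma$ is necessary, because $\|y-y^+\|\le2R$ always holds.

## 3. Proposed Algorithm

Throughout this section, Assumption 2.1 holds and $0<\varepsilon\le LR$. Set $\tau=\varepsilon/L$, $\kappa=\kappa_{\mathcal Y}(\tau)$, and

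$$
\theta=\tau\sqrt\kappa,\quad \beta=\frac L{4\kappa^2},\quad\lambda=\frac\varepsilon{4R},\quad\mu=6\kappa,\quad
\delta=\frac{\beta\theta^2}{16}=\frac{\varepsilon^2}{64L\kappa},\quad\Upsilon=\frac{\kappa^2\varepsilon^2}{4L}.
$$

The bound $\mathcal N_{\mathcal Y}(s)\le R^2/s^2$ gives

$$
\kappa\le\big\lceil\sqrt{R/\tau}\,\big\rceil\le2\sqrt{R/\tau},\qquad\text{and hence}\qquad\Upsilon\le\varepsilon R. \tag{5}
$$

### 3.1. Descent Ascent with Stored Rows

Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(t)=\beta\max\{-\theta,\min\{t,\theta\}\}$. For $S\subseteq\{1,\dots,m\}$, define a regularizer and its value function by

$$
\omega_S(y):=\frac\lambda2\|y\|^2+\sum_{i=1}^m\phi(y_i)+\sum_{i\in S}\phi(y_i),\qquad
\Phi_S(x):=\max_y\{F(x,y)-\omega_S(y)\}. \tag{6}
$$

By (2), every $y\in\mathcal Y$ satisfies

$$
\sum_i\phi(y_i)\le\beta\theta^2\kappa^3=\Upsilon,\qquad
\|\nabla\omega_S(y)\|\le\lambda R+2\beta\theta\kappa^{3/2}=\tfrac34\varepsilon. \tag{7}
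$$

At the current point $x$, we work with the local model

$$
\mathcal L(v,y):=F(x,y)-\omega_S(y)+\langle\operatorname{grad}_xF(x,y),v\rangle+\tfrac L2\|v\|^2,\qquad v\in\mathrm T_x\mathcal M .
$$

Write $z=(v,y)$, let $J$ be the restriction of $\nabla\mathcal A(x)$ to $\mathrm T_x\mathcal M$, and put

$$
\psi(z):=\langle\operatorname{grad}f(x),v\rangle+\tfrac L2\|v\|^2-\langle\mathcal A(x),y\rangle+h(y)+\omega_S(y),\qquad Bz:=(J^\top y,-Jv).
$$

Jacobian rows are stored at an *anchor* $\bar x$. For an index set $I$, let $J_I$ consist of the rows $i\in I$ of $\nabla\mathcal A(\bar x)$, restricted to $\mathrm T_x\mathcal M$, with all other rows zero. Define $B_I$ as $B$ with $J_I$ in place of $J$. Define the symmetric operator $Q_I$ by

$$
\|z\|_I^2=\langle z,Q_Iz\rangle:=L\|v\|^2+\lambda\|y\|^2+\beta\|y_{I^c}\|^2 .
$$

**Algorithm 1 (descent ascent with stored rows).** Set $\bar x=x_1$ and $S=\emptyset$. For $k=1,2,\dots$, put $x=x_k$ and do the following.

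1. *Restart.* If $\Phi_S(x)\le\Phi_\emptyset(\bar x)-2\Upsilon$, set $\bar x=x$ and $S=\emptyset$.
2. *Ascent.* Let $y_0$ be the maximizer in (6). While some $i\notin S$ has $|y_{0,i}|>\theta/2$, add $i$ to $S$, query row $i$ of $\nabla\mathcal A(\bar x)$, and recompute $y_0$.
3. *Local solve.* Obtain $(\bar v,\bar y)$ from Algorithm 2, and compute
$$
\mathcal E:=\Phi_S(x)-\mathcal L(0,\bar y)+\tfrac1{3L}\|\operatorname{grad}_xF(x,\bar y)\|^2 .
$$
4. *Descent.* Set $x_{k+1}=\mathrm R_x(\bar v/2)$. If $\mathcal E\le\varepsilon^2/(16L)$, return $x$ and
$$
\hat y:=\arg\max_y\{\mathcal L(0,y)-\tfrac L2\|y-\bar y\|^2\}.
$$

**Algorithm 2 (local solve).** Set $z_0=(0,y_0)$ and $I_0=S$. For $t=0,1,\dots$, do the following until $\sum_t\alpha_t\ge2\mu$.

1. Let $\tilde z_t$ be the unique solution of
$$
0\in\partial\psi(z)+Bz_t+B_{I_t}(z-z_t)+\mu Q_{I_t}(z-z_t).
$$
2. Let $z_t^+=\arg\min_z\{\psi(z)+\langle B\tilde z_t,z\rangle+\frac\mu2\|z-z_t\|_{I_t}^2\}$.
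3. Set $z_{t+1}=z_t+\alpha_t(z_t^+-z_t)$, where $\alpha_t\in(0,1]$ is the largest number for which $|y_{t+1,i}|\le\theta$ for all $i\notin I_t$.
4. Form $I_{t+1}$ by adding to $I_t$ every $i\notin I_t$ with $|y_{t+1,i}|=\theta$, and query these rows of $\nabla\mathcal A(\bar x)$.

Return $(\bar v,\bar y)=\sum_t\alpha_t\tilde z_t/\sum_t\alpha_t$.

The inclusion in Algorithm 2 is maximal and strongly monotone, and it involves only known data once $Bz_t$ is available. Each pass therefore costs two calls, plus one for each new row. Since $|y_{t,i}|<\theta$ for $i\notin I_t$, the step $\alpha_t$ is well defined. A pass with $\alpha_t<1$ adds at least one row. Rows added by Algorithm 2 do not enter $S$.

### 3.2. Oracle Complexity

We use two elementary inequalities. First, the optimality of $y_0$ and the concavity of $F(x,\cdot)$ give

$$
\mathcal L(0,y)\le\Phi_S(x)-D_{\omega_S}(y,y_0),\qquad\forall\,y\in\mathcal Y. \tag{8}
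$$

Second, $\phi$ is convex and $\phi'$ is $\beta$-Lipschitz, so $D_\phi(t,s)\ge(\phi'(t)-\phi'(s))^2/(2\beta)$. It follows that

$$
|\phi'(s)-\phi'(s')|\ge\beta\theta/2\quad\Longrightarrow\quad D_\phi(t,s)+D_\phi(t,s')\ge\delta,\qquad\forall\,t\in\mathbb R. \tag{9}
$$

We start by showing that every row stored in the ascent step lowers the value function.

**Lemma 3.1.** *Each addition of an index to $S$ decreases $\Phi_S(x)$ by at least $\delta$.*

*Proof.* By (8) and $\phi(t)=D_\phi(t,0)$,

$$
\Phi_{S\cup\{i\}}(x)\le\Phi_S(x)-\inf_t\{D_\phi(t,y_{0,i})+D_\phi(t,0)\}.
$$

Since $|y_{0,i}|>\theta/2$, the claim follows from (9). ∎

Let $z^*=(v^*,y^*)$ be the saddle point of the strongly convex-concave function $\mathcal L$, and set $\Gamma:=\Phi_S(x)-\mathcal L(v^*,y^*)$. We have $\mathcal L(0,y^*)=\mathcal L(v^*,y^*)+\frac L2\|v^*\|^2$, so (8) yields

$$
\tfrac L2\|v^*\|^2+D_{\omega_S}(y^*,y_0)\le\Gamma. \tag{10}
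$$

**Lemma 3.2.** *Suppose that $e:=\|\nabla\mathcal A(x)-\nabla\mathcal A(\bar x)\|\le7\kappa^2\varepsilon/(2R)$. Then:*

*(i) Algorithm 2 adds at most $2\Gamma/\delta$ rows;*

*(ii) $\Phi_S(\mathrm R_x(\bar v/2))\le\Phi_S(x)-\frac14\Gamma-\frac L2\|\bar v/2\|^2$;*

*(iii) $\mathcal E\le\frac32\Gamma$.*

*Proof.* For $u\in\mathbb R^m$, we have $\|(J-J_I)^\top u\|\le L\|u_{I^c}\|+e\|u_I\|$. Since $e\le2L$ also holds,

$$
L^2/\beta+e^2/\lambda\le4L\kappa^2+28L\kappa^2\le L\mu^2 .
$$

Two applications of the Cauchy-Schwarz inequality now give

$$
|\langle(B-B_I)z,z'\rangle|\le\mu\|z\|_I\|z'\|_I,\qquad\forall\,z,z'. \tag{11}
$$

For $\tilde z,z\in\mathrm T_x\mathcal M\times\mathcal Y$, let

$$
\operatorname{gap}(\tilde z,z):=\mathcal L(\tilde v,y)-\mathcal L(v,\tilde y)=\psi(\tilde z)-\psi(z)+\langle B\tilde z,\tilde z-z\rangle .
$$

Test the optimality condition of $\tilde z_t$ at $z_t^+$, test that of $z_t^+$ at $z$, and add. With $I=I_t$, we obtain

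$$
\begin{aligned}
\operatorname{gap}(\tilde z_t,z)\le{}&\tfrac\mu2\big(\|z-z_t\|_I^2-\|z-z_t^+\|_I^2\big)\\
&+\langle(B-B_I)(\tilde z_t-z_t),\tilde z_t-z_t^+\rangle-\tfrac\mu2\big(\|\tilde z_t-z_t\|_I^2+\|\tilde z_t-z_t^+\|_I^2\big).
\end{aligned}
$$

The second line is nonpositive by (11). The convexity of the squared norm then gives

$$
\tfrac{\alpha_t}\mu\operatorname{gap}(\tilde z_t,z)\le\tfrac12\|z-z_t\|_{I_t}^2-\tfrac12\|z-z_{t+1}\|_{I_t}^2. \tag{12}
$$

We next rewrite the right-hand side in terms of $D_\phi$. Define

$$
\mathcal V_t(z):=\tfrac L2\|v-v_t\|^2+\tfrac\lambda2\|y-y_t\|^2+\sum_{i\notin I_t}D_\phi(y_i,y_{t,i}).
$$

For $|s|\le\theta$, the difference $D_\phi(r,s)-\frac\beta2(r-s)^2=\phi(r)-\frac\beta2r^2$ does not depend on $s$. Both $y_{t,i}$ and $y_{t+1,i}$ lie in $[-\theta,\theta]$ for $i\notin I_t$. Hence the right-hand side of (12) equals

$$
\mathcal V_t(z)-\mathcal V_{t+1}(z)-\sum_{i\in I_{t+1}\setminus I_t}D_\phi(y_i,y_{t+1,i}).
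$$

Let $I_{\rm new}$ be the set of added indices, and let $\theta_i\in\{-\theta,\theta\}$ be the value of coordinate $i$ when it is added. Summing (12) yields

$$
\sum_t\tfrac{\alpha_t}\mu\operatorname{gap}(\tilde z_t,z)+\sum_{i\in I_{\rm new}}D_\phi(y_i,\theta_i)\le\mathcal V_0(z)\le\tfrac L2\|v\|^2+D_{\omega_S}(y,y_0). \tag{13}
$$

(i) At $z=z^*$, all gaps in (13) are nonnegative. By (10) and (13),

$$
\sum_{i\in I_{\rm new}}\big(D_\phi(y_i^*,\theta_i)+D_\phi(y_i^*,y_{0,i})\big)\le2\Gamma .
$$

Each summand is at least $\delta$ by (9), because $|y_{0,i}|\le\theta/2$ for $i\notin S$.

(ii) The gap is convex in its first argument, and $\sum_t\alpha_t\ge2\mu$. Thus (13) implies

$$
\mathcal L(\bar v,y)-\mathcal L(v,\bar y)\le\tfrac L4\|v\|^2+\tfrac12D_{\omega_S}(y,y_0),\qquad\forall\,(v,y). \tag{14}
$$

Take $v=v^*$, and use (10) and $\mathcal L(v^*,\bar y)\le\Phi_S(x)-\Gamma$. This gives $\mathcal L(\bar v,y)\le\Phi_S(x)-\frac12\Gamma+\frac12D_{\omega_S}(y,y_0)$. Together with (8), it follows that

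$$
\mathcal L(\bar v/2,y)=\tfrac12\mathcal L(\bar v,y)+\tfrac12\mathcal L(0,y)-\tfrac L8\|\bar v\|^2\le\Phi_S(x)-\tfrac14\Gamma-\tfrac L8\|\bar v\|^2 .
$$

Maximizing over $y$ and using (4) proves (ii).

(iii) Take $y=y^*$ in (14), and use (10) and $\mathcal L(\bar v,y^*)\ge\Phi_S(x)-\Gamma$. For every $v$, we get

$$
\Phi_S(x)-\tfrac32\Gamma\le\mathcal L(0,\bar y)+\langle\operatorname{grad}_xF(x,\bar y),v\rangle+\tfrac{3L}4\|v\|^2 .
$$

Minimizing over $v$ proves (iii). ∎

**Lemma 3.3.** *A pair $(x,\hat y)$ returned by Algorithm 1 is $\varepsilon$-stationary.*

*Proof.* The vector $L(\hat y-\bar y)$ is a supergradient of $\mathcal L(0,\cdot)$ at $\hat y$. Hence

$$
L\|\hat y-\bar y\|^2\le\mathcal L(0,\hat y)-\mathcal L(0,\bar y)\le\mathcal E,
$$

so $L\|\hat y-\bar y\|\le\varepsilon/4$. By (3), $\|\operatorname{grad}_xF(x,\hat y)\|\le\sqrt3\,\varepsilon/4+\varepsilon/4\le\varepsilon$. Moreover,

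$$
\mathcal A(x)-\nabla\omega_S(\hat y)-L(\hat y-\bar y)\in\partial h(\hat y),
$$

so (7) bounds the dual residual by $\varepsilon$. ∎

We can now count the oracle calls.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $0<\varepsilon\le LR$. Then Algorithm 1 returns an $\varepsilon$-stationary pair after at most*

$$
C\,\kappa_{\mathcal Y}(\varepsilon/L)\,\frac{L(\Delta+\varepsilon R)}{\varepsilon^2}
$$

*oracle calls, where $C$ is an absolute constant.*

*Proof.* We first verify the hypothesis of Lemma 3.2 by induction on $k$. It is trivial when $\bar x=x_k$. Otherwise, every earlier iteration failed the stopping test, so it had $\Gamma\ge\varepsilon^2/(24L)$ by Lemma 3.2(iii). By Lemma 3.2(ii), its step $d=\bar v/2$ decreased $\Phi_S$ by at least

$$
\frac{\varepsilon^2}{96L}+\frac L2\|d\|^2\ge\frac\varepsilon7\|d\|. \tag{15}
$$

No restart occurred at iteration $k$, so the total decrease since the anchor was set is below $2\Upsilon$. The steps taken since then have total length at most $14\Upsilon/\varepsilon$. By (3), we conclude that $e\le14L\Upsilon/(\varepsilon R)=7\kappa^2\varepsilon/(2R)$.

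Now follow the value $\Phi_S(x)$ through the first $K$ iterations. Let $\mathcal D$ be the sum of all its decreases in the ascent and descent steps. By (7), a restart increases the value by at most $\Upsilon$, and it comes after a decrease of at least $2\Upsilon$. All restarts together therefore add at most $\mathcal D/2$. The value starts at or below $\Phi(x_1)$ and is never less than $\inf\Phi-\lambda R^2/2-2\Upsilon$. Using (5), we obtain

$$
\mathcal D\le2\Delta+5\varepsilon R .
$$

In particular, the algorithm stops, and $K\le1+96L\mathcal D/\varepsilon^2$ by (15).

Suppose that iteration $k$ queries $n_k$ rows in its ascent step and $n_k'$ rows in Algorithm 2. Then Algorithm 2 makes at most $12\kappa+n_k'$ passes, so the iteration costs at most $26\kappa+n_k+3n_k'$ calls. By Lemmas 3.1 and 3.2, it decreases the value by at least $(n_k+n_k'/8)\delta$. The total number of calls is thus at most

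$$
26\kappa K+\frac{24\mathcal D}\delta\le26\kappa+4032\,\frac{\kappa L\mathcal D}{\varepsilon^2}.
$$

Since $LR/\varepsilon\ge1$, the claimed bound follows. Lemma 3.3 gives stationarity. ∎

## 4. A Matching Lower Bound

A *symmetric family* is a nonempty convex set $\mathcal K$ of finitely supported real sequences that is bounded in $\ell_2$, is invariant under permutations of the coordinates, and has closed sections $\mathcal K_m:=\mathcal K\cap\mathbb R^m$. Invariance under sign changes is not required. The domains in Section 1.1 are sections of symmetric families.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal K$ be a symmetric family on which $\|y\|\le R$, let $0<\varepsilon\le LR$, and let $\Delta\ge C\varepsilon R$. Then there exist $d$ and $m$ such that every deterministic algorithm making at most*

$$
c\,\kappa_{\mathcal K}(\varepsilon/L)\,\frac{L\Delta}{\varepsilon^2}
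$$

*oracle calls fails to return an $\varepsilon$-ROS point on some instance satisfying Assumption 2.1. In this instance, $\mathcal M=\mathbb R^d$, $x_1=0$, the mapping $\mathcal A$ is linear, and $h$ is the indicator function of $\mathcal K_m$.*

We use the zero-chain and resisting-oracle method of Carmon et al. [16]. Difference chains for bilinear problems appear in [17], and dual chains placed inside a nonconvex chain appear in [6, 7, 18]. The difficulty here is that a set such as the simplex can supply multipliers for only a limited number of chains at once. We therefore arrange the chains in groups, so that approximate stationarity forces exactly one group to be active.

### 4.1. Flat Vectors in a Symmetric Family

Let $\overline{\mathcal K}$ be the closure of $\mathcal K$ in $\ell_2$. A *copy* of a vector is its image under a permutation of the coordinates.

**Lemma 4.1.** *We have $0\in\overline{\mathcal K}$. If $\mathcal N_{\mathcal K}(\theta)>8n$ for a positive integer $n$, then there is a finitely supported unit vector $\pi$ such that $\theta(\pi^1+\dots+\pi^n)\in\overline{\mathcal K}$ for all copies $\pi^1,\dots,\pi^n$ of $\pi$ with disjoint supports.*

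*Proof.* Take $y\in\mathcal K$ and a finite index set $I$. Move $y_I$ to each of $k$ disjoint sets of unused coordinates, and average the $k$ results. The average lies in $\mathcal K$ and is within $\|y_I\|/\sqrt k$ of $y_{I^c}$. Thus $y_{I^c}\in\overline{\mathcal K}$. By convexity, $\overline{\mathcal K}$ contains every vector obtained by shrinking the coordinates of $y$ toward zero.

Choose $y$ for which the sum in (2) exceeds $8n$. Split its coordinates into four classes according to their sign and to whether $|y_i|>\theta$. Some class contributes more than $2n$.

Suppose that this class consists of $k$ coordinates with $|y_i|>\theta$. Average them over $\max\{k,n\}$ positions, adding unused positions if necessary. The resulting common magnitude is at least $\theta$, so a signed coordinate vector serves as $\pi$.

Otherwise, list the magnitudes in the class as $\theta\ge a_1\ge a_2\ge\cdots$, padded with zeros. The vector $(a_n,a_{2n},\dots)$ has squared norm at least $\frac1n\sum_{i>n}a_i^2\ge\theta^2$. It is dominated entrywise by each of the $n$ disjoint subsequences $(a_r,a_{n+r},\dots)$ with $1\le r\le n$. Normalize it and give it the sign of the class. ∎

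### 4.2. The Hard Instance

Fix positive integers $N$ and $G$, and set $W=N^2$. There are $G$ groups. Group $g$ has a scalar variable $z_g$ and $W$ blocks $u_{g,b}\in\mathbb R^{N+1}$. The coordinates of a block are $u^0,\dots,u^N$, and we write $s=u^0$ and $t=u^N$.

Let $H$ act on each block by

$$
(Hu)^j=c_{j-1}u^{j-1}-c_ju^j\quad(1\le j\le N),\qquad c_0=c_N=N^{-1/2},\quad c_1=\dots=c_{N-1}=1 .
$$

Then $\|H\|\le2$. The block vector $\mathbf k=(1,N^{-1/2},\dots,N^{-1/2},1)$ satisfies $H\mathbf k=0$ and $\|\mathbf k\|\le\sqrt3$. If $\mathbf 1_g$ is the indicator vector of the $N^3$ rows of $H$ in group $g$, then

$$
\langle\sqrt N\,\mathbf 1_g,Hu\rangle=\sum_{b=1}^W(s_{g,b}-t_{g,b}). \tag{16}
$$

Define $\zeta$ and $\Pi$ by $\zeta(0)=\Pi(0)=0$ and

$$
\zeta'(r)=\max\{0,\min\{r,1\}\},\qquad \Pi'(r)=-600\min\{|r|,6N-r\}.
$$

Also put

$$
\chi(r)=\zeta(r-1)-\zeta(r-2),\qquad \operatorname{sat}(r)=r-\zeta(r-250)+\zeta(-r-250).
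$$

The function $\chi$ rises from $0$ at $r=1$ to $1$ at $r=3$, with $\chi'(r)=\max\{0,1-|r-2|\}$. The function $\operatorname{sat}$ is the identity on $[-250,250]$ and satisfies $|\operatorname{sat}|\le251$ and $0\le\operatorname{sat}'\le1$.

Within group $g$, omit the index $g$, write $s_{W+1}=z_g$, and let

$$
\Xi_g:=-\sum_{b=1}^{W+1}s_b+\sum_{b=1}^W\Big[\zeta(t_b-1)+\zeta\big(s_{b+1}+1-2\zeta(t_b)\big)\Big].
$$

With $a_0=0$ and $a_b=\zeta'(s_{b+1}+1-2\zeta(t_b))\in[0,1]$, we have

$$
\partial_{s_b}\Xi_g=a_{b-1}-1,\qquad \partial_{t_b}\Xi_g=\zeta'(t_b-1)-2a_b\zeta'(t_b). \tag{17}
$$

Set $\chi_0=1$ and $\chi_g=\chi(z_g/N)$, and define

$$
\bar f(u,z):=\frac18\sum_{g,b}\zeta(\|u_{g,b}\|)+\sum_{g=1}^G\Big[\Pi(z_g)+W\chi_{g-1}(1-\chi_g)\operatorname{sat}\Big(\frac{\Xi_g}W\Big)\Big]-\sum_{g=1}^{G-1}\chi_{g+1}\,\chi(z_g+2).
$$

Finally, let $V\in\mathbb R^{m\times GN^3}$ have orthonormal columns, introduce a further primal variable $\xi\in\mathbb R^m$, and put

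$$
\bar F(u,z,\xi;y):=\bar f(u,z)+\tfrac12\|\xi\|^2+\langle VHu+\xi/N,\,y\rangle,\qquad y\in\mathcal Y. \tag{18}
$$

In this subsection, $\mathcal Y$ is any compact convex set such that

$$
\operatorname{dist}(0,\mathcal Y)\le\tfrac1{128}\quad\text{and}\quad\operatorname{dist}(\sqrt N\,V\mathbf 1_g,\mathcal Y)\le\tfrac1{128}\quad(1\le g\le G). \tag{19}
$$

We will use the quantity $\Sigma:=\sum_{g,b}\min\{\|u_{g,b}\|,\|u_{g,b}\|^2\}$. Separating the blocks of norm at most one from the others gives

$$
\|u\|\le\sqrt\Sigma+\Sigma\le1+2\Sigma. \tag{20}
$$

**Lemma 4.2.** *The gradient of $\bar f$ is $\ell$-Lipschitz for an absolute constant $\ell\ge3$. Under (19), the function $\bar\Phi=\max_{y\in\mathcal Y}\bar F$ satisfies $\bar\Phi(0)-\inf\bar\Phi\le6000\,GW$.*

*Proof.* The nonlinear terms of $\Xi_g$ involve the disjoint pairs $(t_b,s_{b+1})$. By (17), $\nabla\Xi_g$ is $\mathcal O(1)$-Lipschitz and has norm at most $3N$. Thus the map to $(z_{g-1}/N,z_g/N,\Xi_g/W)$ is $\mathcal O(1/N)$-Lipschitz, and its Jacobian is $\mathcal O(1/W)$-Lipschitz.

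The term of $\bar f$ containing $\Xi_g$ is $W$ times the composition of this map with a fixed function whose gradient is bounded and Lipschitz. Its gradient is therefore $\mathcal O(1)$-Lipschitz. The same holds for each remaining term, and each variable occurs in a bounded number of terms. This proves the first claim.

Next, $\min\Pi=-5400W$, so $\bar f\ge\Sigma/16-5652\,GW$. Choose $y\in\mathcal Y$ with $\|y\|\le1/128$. By (20), the coupling term is at least $-(1+2\Sigma)/64-\|\xi\|/128$. Hence $\bar\Phi\ge-5652\,GW-1$, while $\bar\Phi(0)=W/2$. ∎

The next lemma is the main step.

**Lemma 4.3.** *Suppose that (19) holds and $z_G=0$. Then $((u,z,\xi),y)$ is not $\frac1{64}$-stationary for (18), whatever $u$, $\xi$, and $y\in\mathcal Y$ are.*

*Proof.* Suppose otherwise.

*Step 1: exactly one group is active.* Consider $\partial_{z_g}\bar f$. Differentiating the factors $\chi_g$ that multiply $\operatorname{sat}$ contributes at most $502N$, and contributes nothing unless $N<z_g<3N$. The contributions through $\Xi_g$ and through the last sum in $\bar f$ are nonpositive. Also, $\Pi'(z_g)=-600|z_g|$ for $z_g\le3N$.

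Consequently, $\partial_{z_g}\bar f\le-98$ whenever $z_g<3N$ and $|z_g|>1/2$. Every $z_g$ is therefore either *off*, meaning $|z_g|\le1/2$, or *on*, meaning $z_g\ge3N$.

If $z_g$ is off and $z_{g+1}$ is on, then $\partial_{z_g}\bar f\le-\chi'(z_g+2)\le-1/2$, which is impossible. Since $z_G$ is off, there is an index $g$ such that $z_1,\dots,z_{g-1}$ are on and $z_g,\dots,z_G$ are off. The factor $\chi_{g'-1}(1-\chi_{g'})$ equals one for $g'=g$ and zero otherwise. From now on, $s_b$, $t_b$, and $a_b$ refer to this group. Let $\varrho:=\operatorname{sat}'(\Xi_g/W)\in[0,1]$.

*Step 2: $\varrho=1$.* By (19) and convexity, some $y'\in\mathcal Y$ lies within $1/128$ of $\varrho\sqrt N\,V\mathbf 1_g$. In particular, $\|y'\|\le W+1/128$. Stationarity gives

$$
\|\xi+y/N\|\le\tfrac1{64}\qquad\text{and}\qquad\langle VHu+\xi/N,\,y-y'\rangle\ge-\tfrac1{64}\|y-y'\|.
$$

Combining these inequalities, we get

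$$
\langle VHu,y-y'\rangle\ge\frac{\langle y,y-y'\rangle}W-\frac{\|y-y'\|}{32}\ge\frac{\|y-y'\|^2}W-2\|y-y'\|\ge-W .
$$

With (16) and $\|H\|\le2$, this yields

$$
\langle VHu,y\rangle\ge\varrho\sum_{b=1}^W(s_b-t_b)-\frac{\|u\|}{64}-W. \tag{21}
$$

On the other hand, (17) gives

$$
\langle\nabla_u\Xi_g,u\rangle=\sum_{b=1}^W\Big[-s_b+t_b\zeta'(t_b-1)+a_b\big(s_{b+1}-2t_b\zeta'(t_b)\big)\Big]-a_Wz_g .
$$

For all real $r$, we have $r\zeta'(r-1)\ge r-1$ and $0\le r\zeta'(r)\le\zeta(r)+1/2$. The latter inequalities imply

$$
a_b\big(s_{b+1}-2t_b\zeta'(t_b)\big)\ge a_b\big(s_{b+1}+1-2\zeta(t_b)\big)-2a_b\ge-2 .
$$

Since $|z_g|\le1/2$, it follows that

$$
\langle\nabla_u\Xi_g,u\rangle\ge-\sum_{b=1}^W(s_b-t_b)-4W. \tag{22}
$$

Stationarity in $u$, together with (21) and (22), now gives

$$
\frac{\|u\|}{64}\ge\langle\nabla_u\bar F,u\rangle=\frac\Sigma8+\varrho\langle\nabla_u\Xi_g,u\rangle+\langle VHu,y\rangle\ge\frac\Sigma8-5W-\frac{\|u\|}{64}.
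$$

By (20), we obtain $\Sigma\le81W$, and hence $\sum_b\|u_{g,b}\|\le\Sigma+W\le82W$. The value of $\Xi_g$ at the origin is $W/2$, so (17) yields

$$
|\Xi_g|\le\frac W2+|z_g|+\sum_{b=1}^W(|s_b|+2|t_b|)\le247W .
$$

Therefore, $\varrho=1$.

*Step 3: some derivative is large.* If $a_b<1/2$ for all $b$, then $\partial_{z_g}\bar f\le a_W-1<-1/2$, a contradiction. Otherwise, let $b\ge1$ be the first index with $a_b\ge1/2$. By (17) and $\zeta'(t_b-1)\le\zeta'(t_b)$, we have $\partial_{s_b}\Xi_g<-1/2$ and $\partial_{t_b}\Xi_g\le0$.

Since $H\mathbf k=0$, the derivative of $\bar F$ along $\mathbf k$ in block $(g,b)$ is at most $-1/2+\sqrt3/8<-1/4$. Stationarity requires it to be at least $-\sqrt3/64$. This contradiction completes the proof. ∎

Let $w$ be a vector indexed by the rows of $H$. Order the coordinates of $(u,z,w)$ group by group. Within a group, list the blocks in order and then $z_g$. Within a block, use the order $u^0,w^1,u^1,\dots,w^N,u^N$. The number of coordinates is $T\ge2GN^3$, and the last one is $z_G$.

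**Lemma 4.4.** *If the coordinates of $(u,z,w)$ in positions $k,\dots,T$ vanish, then $\nabla\bar f(u,z)$, $Hu$, and $H^\top w$ vanish in all positions after $k$.*

*Proof.* The matrix $H$ couples only adjacent positions, which settles $Hu$ and $H^\top w$. Now consider a primal coordinate after position $k$. This coordinate, its predecessor, and all later coordinates vanish. The derivative of the first sum in $\bar f$ is proportional to the coordinate and hence is zero. The other terms involve only the following four types of coordinate.

- For $t_b$, we have $\partial_{t_b}\Xi_g=0$ because $t_b=0$.
- For $s_b$ with $2\le b\le W$, we have $a_{b-1}=\zeta'(1)=1$, so $\partial_{s_b}\Xi_g=0$.
- For $s_1$ in a group $g\ge2$, we have $\chi_{g-1}=0$.
- For $z_g$, we have $\Pi'(0)=\chi'(0)=0$ and $a_W=1$, and also $\chi_{g+1}=0$ if $g<G$. ∎

### 4.3. Proof of Theorem 4.1

*Parameters.* Write $\tau=\varepsilon/L$ and $\kappa=\kappa_{\mathcal K}(\tau)$, and set

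$$
\sigma=64\ell\tau,\qquad N=\Big\lfloor\frac{\kappa-1}{128\ell}\Big\rfloor .
$$

If $N=0$, then $\kappa$ is bounded by an absolute constant. We take $\mathcal A=0$ and apply [16, Theorem 1]: in sufficiently high dimension, deterministic algorithms need $\Omega(L\Delta/\varepsilon^2)$ calls to find $\|\nabla f(x)\|\le\varepsilon$ over functions with $L$-Lipschitz gradient and initial gap at most $\Delta$.

Assume now that $N\ge1$. The function $\mathcal N_{\mathcal K}$ is nonincreasing, and $\mathcal N_{\mathcal K}(r\theta)\ge r^{-2}\mathcal N_{\mathcal K}(\theta)$ for $r\ge1$. The minimality of $\kappa$ gives

$$
\mathcal N_{\mathcal K/\sigma}(\sqrt N)=\mathcal N_{\mathcal K}(\sigma\sqrt N)\ge\frac{\mathcal N_{\mathcal K}(\tau\sqrt{\kappa-1})}{(64\ell)^2}>\frac{(\kappa-1)^3}{(64\ell)^2}\ge8N^3 .
$$

Let $\pi$ be given by Lemma 4.1 for the family $\mathcal K/\sigma$, with $\theta=\sqrt N$ and $n=N^3$. Set

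$$
G=\Big\lfloor\frac{\ell\Delta}{6000L\sigma^2N^2}\Big\rfloor .
$$

The estimate (5) also holds for $\mathcal K$. Thus $\Delta\ge C\varepsilon R$ ensures $G\ge1$ when $C$ is large enough. It follows that $T-1\ge GN^3\ge c\,\kappa L\Delta/\varepsilon^2$ for an absolute constant $c>0$.

*Dimensions.* Let $\eta=N^{-7/2}/256$, and fix $m'\ge T+8T/\eta^2$ copies of $\pi$ with disjoint supports. Choose $m$ so large that these copies lie in $\mathbb R^m$ and that $\mathcal Y:=\mathcal K_m/\sigma$ comes within $1/256$ of the origin and of every vector $\sqrt N(\pi^1+\dots+\pi^{N^3})$ formed from distinct fixed copies. This is possible by Lemma 4.1, since there are finitely many such vectors.

Let $x=(x',\xi)\in\mathbb R^{3T}\times\mathbb R^m$. We use (18) with $(u,z)=U^\top x'$, where $U$ has orthonormal columns.

*The resisting oracle.* We may assume that the algorithm makes exactly $T-1$ calls, and we regard its output as a $T$-th query. Each of the $T$ ordered coordinates corresponds to a column of $U$ or $V$. After receiving query $k$, we fix the column in position $k$ as follows.

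If it is a column of $U$, choose a unit vector orthogonal to the earlier columns of $U$ and to the $x'$-parts of all points and directions queried so far. There are fewer than $3T$ such vectors.

If it is a column of $V$, let $\mathcal U$ be the span of the earlier columns of $V$ and all dual vectors queried so far. Then $\dim\mathcal U\le2T$. The fixed copies of $\pi$ are orthonormal, so the squared norms of their projections onto $\mathcal U$ sum to at most $2T$. Some unused copy therefore has a projection of norm at most $\eta/2$. Take its normalized projection onto $\mathcal U^\perp$ as the new column. This column lies within $\eta$ of the copy.

By construction, query $k$ is orthogonal to all columns in positions $k,\dots,T$. By Lemma 4.4 with $w=V^\top y$, its answer depends only on the first $k$ columns. All answers are therefore consistent with the final instance. For each group $g$,

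$$
\operatorname{dist}(\sqrt N\,V\mathbf 1_g,\mathcal Y)\le N^{7/2}\eta+\tfrac1{256}=\tfrac1{128},
$$

so (19) holds. The output has $z_G=0$. By Lemma 4.3, it is not a $\frac1{64}$-ROS point.

*Rescaling.* Define

$$
F(x,y)=\frac{L\sigma^2}{\ell}\,\bar F\Big(\frac{U^\top x'}\sigma,\frac\xi\sigma;\frac y\sigma\Big),\qquad y\in\mathcal K_m .
$$

One oracle call for $F$ is simulated by one call for $\bar F$. The linear mapping in (18) has norm at most $3\le\ell$, so Lemma 4.2 and the choice of $G$ show that Assumption 2.1 holds. Both residuals in Definition 2.1 are multiplied by $L\sigma/\ell=64\varepsilon$. Hence the output is not an $\varepsilon$-ROS point of the rescaled instance. ∎

## 5. Consequences and Connections with Existing Algorithms

### 5.1. Specific Dual Domains

**Corollary 5.1.** *Let $\mathcal K$, $R$, $\varepsilon$, and $\Delta$ be as in Theorem 4.1. Consider all instances of (1), in all dimensions, that satisfy Assumption 2.1 and in which $h$ is the indicator function of a section of $\mathcal K$. The deterministic oracle complexity of finding an $\varepsilon$-ROS point is $\Theta(\kappa L\Delta/\varepsilon^2)$ with $\kappa=\kappa_{\mathcal K}(\varepsilon/L)$. Moreover:*

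*(a) For the simplex with $R=1$, we have $\kappa=\lceil(L/\varepsilon)^{2/7}\rceil$. The complexity is $\Theta(L^{9/7}\Delta\,\varepsilon^{-16/7})$.*

*(b) For the simplex with caps $y_i\le1/k$, where $k$ is a positive integer and $R=k^{-1/2}$, we have $\kappa=\lceil\min\{(L/\varepsilon)^{2/7},(LR/\varepsilon)^{1/2}\}\rceil$.*

*(c) For the $\ell_q$-ball of radius $R$ with $1\le q\le2$, we have $\kappa=\Theta((LR/\varepsilon)^{2q/(q+6)})$.*

*(d) For fixed $\mathcal K\ne\{0\}$, $L$, and $\Delta$, the complexity is $\Omega(\varepsilon^{-16/7})$ and $\mathcal O(\varepsilon^{-5/2})$ as $\varepsilon\to0$.*

*Proof.* Since $\kappa_{\mathcal K_m}\le\kappa_{\mathcal K}$, the first assertion follows from Theorems 3.1 and 4.1.

In (b), we have $\mathcal N_{\mathcal K}(\theta)=\min\{1/\theta,1/(k\theta^2)\}$, attained by the uniform vector on $k$ coordinates. Substitution into (2) proves (b), and (a) is the case $k=1$.

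In (c), the inequality $\min\{a,a^2\}\le a^q$ and vectors with equal nonzero entries give $\lfloor(R/\theta)^q\rfloor\le\mathcal N_{\mathcal K}(\theta)\le(R/\theta)^q$. Hence $\kappa^{3+q/2}=\Theta((LR/\varepsilon)^q)$.

For (d), the upper bound follows from (5). That estimate also shows that $\theta=\varepsilon\sqrt\kappa/L$ tends to zero. Any fixed nonzero entry $y_i$ of a vector in $\mathcal K$ then gives $\kappa^3\ge\mathcal N_{\mathcal K}(\theta)\ge|y_i|/\theta$ for small $\varepsilon$. ∎

### 5.2. Connection with RADA and Prox-Linear Methods

Like RADA [1], Algorithm 1 descends a regularized value function. RADA uses the same quadratic regularization in every coordinate, and its tolerance limits the permanent curvature to order $\varepsilon/R$. The Huber term gives small coordinates the curvature $\beta$, which is much larger when $\kappa^2\ll LR/\varepsilon$. Large coordinates are treated through explicit Jacobian rows, as a prox-linear method [9, 10] would treat all coordinates.

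The definition of $\kappa$ balances these two costs. A descent step spends about $\kappa$ calls to gain order $\varepsilon^2/L$, while a stored row spends one call to gain order $\beta\theta^2$. Equating the gains per call gives $\theta=\varepsilon\sqrt\kappa/L$. The dual residual is then of order $\varepsilon(\mathcal N_{\mathcal Y}(\theta)/\kappa^3)^{1/2}$, which leads to (2).

## 6. Concluding Remarks

We determined, up to absolute constants and for sufficiently small $\varepsilon$, the dimension-free deterministic oracle complexity of problem (1) under Assumption 2.1 for every symmetric family of dual domains. The exponent ranges from $16/7$ for the simplex to $5/2$ for the Euclidean ball, and the $\ell_q$-balls attain every value in between.

Several questions are not settled here. The upper bound does not count the work spent on the convex subproblems, which can exceed that of a proximal step for $h$. The lower bound is a worst-case statement over manifolds and dimensions, so a specific model such as FPCA on a fixed Stiefel manifold may be easier. The lower bound also does not cover randomized algorithms.
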